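\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[centering,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb R}
\newcommand\E{\mathcal E}
\newcommand\F{\mathcal F}
\newcommand\B{\mathcal B}
\newcommand\A{\mathcal A}
\newcommand\Ha{\mathcal H}
\newcommand\di{\,\mathrm d}
\newcommand\SBV{\mathrm{SBV}}
\newcommand\dist{\operatorname{dist}}

\begin{document}

\centerline{\Large\textbf{Sharp approximation ratios for a two-phase}}
\vskip 3mm
\centerline{\Large\textbf{Ambrosio--Tortorelli scheme for image segmentation}}
\vskip 10mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The piecewise smooth Vese--Chan model describes an image by two phases and two smooth intensities. Fonseca, Kreusser, Sch\"onlieb and Thorpe proposed a phase-field version with interface width $\eps$ and smoothness weight $\mu_\eps$. We consider its quadratic gradient form for grey-scale images in dimension $d\ge2$. We determine the largest factor by which its minimal energy can exceed the Mumford--Shah minimum as $\eps\to0$, over all bounded Lipschitz domains, images and length weights. If $\mu_\eps$ has a finite positive limit, the factor is $2$. If $\mu_\eps\to\infty$, the comparison is with the piecewise constant Mumford--Shah model and the answer depends on the rate. For $\eps\mu_\eps\to0$ the factor is $4/3$ in the plane and $3/2$ in higher dimensions, and otherwise it is $2$. For $\eps\mu_\eps\to0$ we also find the $\Gamma$-limit and show that additional phase fields do not lower the limiting minimum. For $\eps\mu_\eps\to\infty$ on a square, the minimal energies converge to that of a model in which edges cannot meet.

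\vskip 5mm
\noindent{\bf AMSC:} 49J45, 49Q20, 68U10.

\noindent{\bf Keywords:} $\Gamma$-convergence, Mumford--Shah functional, image segmentation, sharp constants.

\section{Introduction}

To segment an image is to divide its domain into regions on which the image is nearly homogeneous. Variational methods do this by minimizing an energy. In computations this energy is usually replaced by a simpler one, and it is then natural to ask how much is lost.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and write $\Ha$ for the $(d-1)$-dimensional Hausdorff measure. An \emph{image} is a measurable function $u_0\colon\Omega\to[0,1]$ which is not a.e.\ constant. In weak form, the energy of Mumford and Shah \cite{MS} with weights $\mu,\nu>0$ is
\[
\E^{MS}_\mu(u):=\B_\mu(u)+\nu\Ha(J_u),\qquad \B_\mu(u):=\int_\Omega\big(|u-u_0|^2+\mu|\nabla u|^2\big)\di x,
\]
where $u\in\SBV(\Omega;[0,1])$ has jump set $J_u$. We allow $\mu=\infty$, in which case the gradient term is replaced by the constraint $\nabla u=0$. This is the piecewise constant model with any number of regions. The minimum is attained and positive.

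Ambrosio and Tortorelli \cite{AT} approximated the Mumford--Shah energy by elliptic functionals. Another line of work represents the edges as the boundary of a set $E$. The model of Chan and Vese \cite{CV} uses one constant on $E$ and one on its complement. Vese and Chan \cite{VC} and Tsai, Yezzi and Willsky \cite{TYW} replaced these constants by smooth functions $c^{(1)},c^{(2)}$. To represent junctions, Vese and Chan used several sets, and noted that in the plane two sets suffice by the four colour theorem.

Fonseca, Kreusser, Sch\"onlieb and Thorpe \cite{FKST} combined the two approaches. For grey-scale images and exponent $2$, their scheme is
\begin{equation}\label{eq:scheme}
\begin{split}
\E_{\mu_\eps,\eps}(v,c^{(1)},c^{(2)}):={}&\int_\Omega\big(|c^{(1)}-u_0|^2+\mu_\eps|\nabla c^{(1)}|^2\big)|v|\di x\\
&+\int_\Omega\big(|c^{(2)}-u_0|^2+\mu_\eps|\nabla c^{(2)}|^2\big)|1-v|\di x+\nu G_\eps(v),
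\end{split}
\end{equation}
where
\[
G_\eps(v):=\frac1{c_W}\int_\Omega\Big(\eps|\nabla v|^2+\frac1\eps W(v)\Big)\di x,\qquad c_W:=2\int_0^1\sqrt{W(t)}\di t.
\]
Here $W\colon\R\to[0,\infty)$ is continuous and vanishes exactly at $0$ and $1$, and $\mu_\eps\to\mu\in(0,\infty]$ as $\eps\to0$. We take the three functions in $W^{1,2}(\Omega)$. Truncation does not increase the energy, so we work in $\A:=W^{1,2}(\Omega;[0,1])^3$.

The main theorem of \cite{FKST} concerns a modification of \eqref{eq:scheme}, in which the weights are normalized and the Dirichlet integrals are replaced by nonlocal Haj\l asz seminorms. Its limit is a two-phase model for $\mu<\infty$ and a model with two constants for $\mu=\infty$, whatever the rate at which $\mu_\eps$ diverges. This leaves two questions about \eqref{eq:scheme} itself: whether it also has a limit that is independent of the rate, and how close it comes to the Mumford--Shah problem.

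\subsection{Contributions}
We measure the loss by
\[
\mathcal R(\Omega,u_0,\nu):=\limsup_{\eps\to0}\frac{\inf_\A\E_{\mu_\eps,\eps}}{\min\E^{MS}_\mu},\qquad \gamma:=\sup_{\Omega,u_0,\nu}\mathcal R(\Omega,u_0,\nu).
\]
Our main result gives $\gamma$ in every dimension and for every rate.

\begin{theorem}\label{th:main}
Let $d\ge2$ and $\mu_\eps\to\mu\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\mu<\infty$, then $\gamma=2$. For fixed $\nu$, the supremum of $\mathcal R$ over all cubes and images is
\[
\min\Big\{2,\max\Big\{1,\frac{\sqrt\mu}{2\nu}\Big\}\Big\}.
\]
\item[(ii)] If $\mu=\infty$ and $\eps\mu_\eps\to0$, then $\gamma=4/3$ for $d=2$ and $\gamma=3/2$ for $d\ge3$. For each fixed $\Omega$, the supremum of $\mathcal R$ over $u_0$ and $\nu$ equals $4/3$ if $d=2$, and is strictly larger than $4/3$ if $d\ge3$.
\item[(iii)] If $\limsup_{\eps\to0}\eps\mu_\eps>0$, then $\gamma=2$. The supremum is the same if only cubes are admitted.
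\end{enumerate}
\end{theorem}

Thus no choice of $\mu_\eps$ gives a factor below $4/3$, and a factor below $2$ is obtained exactly in the window $1\ll\mu_\eps\ll1/\eps$. In particular, the limit of the minimal energies depends on the rate at which $\mu_\eps\to\infty$, so the rate-independent conclusion of \cite{FKST} cannot be extended to \eqref{eq:scheme}. On the other hand, the scheme does much better than a model with two constants. For such a model the ratio is unbounded, as one sees from an image with three grey values and $\nu\to0$.

The constants come from two different limit problems. For $u\in\SBV(\Omega;[0,1])$ and a set $E$ with finite perimeter $P(E)$ in $\Omega$, let
\[
\F_\mu(u,E):=\B_\mu(u)+\nu S(u,E),\qquad S(u,E):=P(E)+2\Ha(J_u\setminus\partial^*E).
\]
For $z=(v,c^{(1)},c^{(2)})\in\A$, the reconstructed image is $u[z]:=vc^{(1)}+(1-v)c^{(2)}$. We write $z_n\to(u,E)$ if $v_n\to\chi_E$ and $u[z_n]\to u$ in $L^1(\Omega)$.

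\begin{theorem}\label{th:gamma}
Let $\mu_\eps\to\mu\in(0,\infty]$ and $\eps\mu_\eps\to0$. With respect to the convergence above, sequences of bounded energy with $\eps\to0$ are precompact, and $\E_{\mu_\eps,\eps}$ $\Gamma$-converges to $\F_\mu$. In particular, $\inf_\A\E_{\mu_\eps,\eps}\to\min\F_\mu$.
\end{theorem}

Now let $\Omega$ be a square. We call $(w,\Sigma)$ \emph{junction-free} if $\Sigma\subset\overline\Omega$ is a finite union of pairwise disjoint simple polygonal curves, each of which is either closed and contained in $\Omega$ or meets $\partial\Omega$ exactly at its two endpoints, and $w\colon\Omega\setminus\Sigma\to[0,1]$ is locally constant.

\begin{theorem}\label{th:fast}
Let $\Omega\subset\R^2$ be a square and let $\eps\mu_\eps\to\infty$. Then
\[
\lim_{\eps\to0}\inf_\A\E_{\mu_\eps,\eps}=\inf\Big\{\int_\Omega|w-u_0|^2\di x+\nu\Ha(\Sigma)\colon (w,\Sigma)\text{ junction-free}\Big\}.
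\]
\end{theorem}

The scale $1/\eps$ arises as follows. An intensity can jump inside its own phase if a thin channel of the other phase is inserted, at the price of two interfaces. Near a junction, however, one of the intensities has to vary along the level lines of $v$. This costs an energy of order $\sqrt{\eps\mu_\eps}$.

One might hope to remove the loss by using $k$ phase fields and $2^k$ intensities, as in \cite{VC}. For $v_1,\dots,v_k,c^a\in W^{1,2}(\Omega;[0,1])$, let
\[
\E^k_{\mu_\eps,\eps}:=\sum_{a\in\{0,1\}^k}\int_\Omega\big(|c^a-u_0|^2+\mu_\eps|\nabla c^a|^2\big)\prod_{i=1}^k\big(1-|v_i-a_i|\big)\di x+\nu\sum_{i=1}^kG_\eps(v_i).
\]

\begin{corollary}[Several phase fields]\label{cor:k}
Let $k\ge1$ and $\mu_\eps\to\mu\in(0,\infty]$. Then $\liminf_{\eps\to0}\inf\E^k_{\mu_\eps,\eps}\ge\min\F_\mu$. If $\eps\mu_\eps\to0$, then $\inf\E^k_{\mu_\eps,\eps}\to\min\F_\mu$, which does not depend on $k$.
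\end{corollary}

The closest earlier result known to us is due to Braides, Chambolle and Solci \cite{BCS}. They relaxed energies of a set and a function defined on that set, showed that collapsed holes are counted twice, and applied this to Ambrosio--Tortorelli functionals. The form of $\F_\mu$ is the two-phase analogue of theirs. To our knowledge, the sharp constants, the threshold $1/\eps$ and Corollary~\ref{cor:k} are new. Our proofs also use the level set selection of Modica \cite{Mo}, the standard averaging bounds for the maximum cut of a graph, and a calibration of Alberti, Bouchitt\'e and Dal Maso \cite{ABD}.

We do not identify the limit problem when $\eps\mu_\eps$ tends to a positive number, nor the exact constant in (ii) for a fixed domain in dimension $d\ge3$. We make no claim about the Haj\l asz version of the scheme.

\subsection{Overview}
Section~\ref{sec:prelim} collects preliminary results. Theorem~\ref{th:gamma} and Corollary~\ref{cor:k} are proved in Section~\ref{sec:gamma}. Sections~\ref{sec:finite}, \ref{sec:slow} and \ref{sec:fast} treat the three parts of Theorem~\ref{th:main}, and Section~\ref{sec:fast} also contains the proof of Theorem~\ref{th:fast}. The calibration estimate is in the appendix.

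\section{Definitions and preliminary results}\label{sec:prelim}

\subsection{Notation}
We follow \cite{AFP} for functions of bounded variation. Lebesgue measure is denoted by $|\cdot|$, and relations between jump sets and reduced boundaries hold up to $\Ha$-null sets. Note that
\begin{equation}\label{eq:S}
S(u,E)=\Ha(J_u)+\Ha(J_u\triangle\partial^*E)=2\Ha(J_{(u,\chi_E)})-P(E).
\end{equation}
We slice by parallel lines \cite[Section 3.11]{AFP} and, using polar coordinates, by concentric circles. On almost every slice, an $\SBV$ function is $\SBV$ and jumps exactly where the slice meets its jump set. The integral of the number of intersections of the slices with a rectifiable set $K$ is at most $\Ha(K)$.

\begin{remark}\label{rem:cyl}
Extend an image on $(0,L)^2$ to $(0,L)^d$, constantly in the new variables. By Fubini's theorem, $\inf\E_{\mu_\eps,\eps}$ is multiplied by at least $L^{d-2}$. By extending a minimizer, $\min\E^{MS}_\mu$ is multiplied by at most $L^{d-2}$. Hence lower bounds for $\mathcal R$ on squares carry over to cubes.
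\end{remark}

\subsection{Compactness and lower semicontinuity}
We use Ambrosio's theorems in the following form. The surface integrands below are jointly convex in the sense of \cite[Section 5.3]{AFP}.

\begin{theorem}[{\cite[Theorems 4.7, 4.8, 5.22]{AFP}}]\label{th:ambrosio}
Let $Y\subset\R^m$ be compact and let $U_n\in\SBV(\Omega;Y)$, with $\|\nabla U_n\|_{L^2}+\Ha(J_{U_n})$ bounded. Along a subsequence, $U_n\to U\in\SBV(\Omega;Y)$ in $L^1$ and $\nabla U_n\rightharpoonup\nabla U$ in $L^2$. If $\psi$ is a supremum of countably many continuous metrics on $Y$, with $\psi\ge1$ off the diagonal, then for every open $A\subset\Omega$
\[
\int_{J_U\cap A}\psi(U^+,U^-)\di\Ha\le\liminf_{n\to\infty}\int_{J_{U_n}\cap A}\psi(U_n^+,U_n^-)\di\Ha.
\]
\end{theorem}

This applies to $\Ha(J_U\cap A)$. It also applies to $S$, with $U=(u,\chi_E)$ and $Y=[0,1]\times\{0,1\}$. Indeed, let $\psi_l((a,i),(b,j))$ equal $\min\{l|a-b|,2\}$ if $i=j$, and $1$ if $i\ne j$. These are continuous metrics, and $\sup_l\psi_l$ is the integrand of $S$. In particular, $\F_\mu$ attains its minimum. Since $\Ha(J_u)\le S(u,E)$ and $S(u,\emptyset)=2\Ha(J_u)$,
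\begin{equation}\label{eq:trivial}
\min\E^{MS}_\mu\le\min\F_\mu\le2\min\E^{MS}_\mu.
\end{equation}

\subsection{Polyhedral approximation}

\begin{theorem}[{\cite[Theorem 1.1, Corollary 2.2]{CFI}}]\label{th:cfi}
Let $A$ be a bounded Lipschitz domain and let $U\in\SBV(A;\R^m)$, with $\nabla U\in L^2$ and $\Ha(J_U)<\infty$. There are functions $U_j$, each affine on the simplices of a locally finite decomposition of $\R^d$, such that $U_j\to U$ in $L^1(A)$, $\nabla U_j\to\nabla U$ in $L^2(A)$ and $\Ha(J_{U_j}\cap A)\to\Ha(J_U)$. If $\nabla U=0$, then $\nabla U_j=0$ in $A$.
\end{theorem}

Fix an open ball $\Omega'\supset\overline\Omega$. A pair $(u,E)$ on $\Omega'$, with $0\le u\le1$, is \emph{polyhedral} if finitely many hyperplanes divide $\Omega'$ into cells on which $u$ is affine and $\chi_E$ is constant. For such a pair, $\overline S(u,E)$ is defined like $S(u,E)$, but with the interfaces measured in $\overline\Omega$.

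\begin{lemma}\label{lem:density}
If $\F_\mu(u,E)<\infty$, there are polyhedral pairs $(u_j,E_j)$ converging to $(u,E)$ in $L^1(\Omega)$ such that $\limsup_j\B_\mu(u_j)\le\B_\mu(u)$ and
\[
\limsup_j\Ha(J_{(u_j,\chi_{E_j})}\cap\overline\Omega)\le\Ha(J_{(u,\chi_E)}),\qquad\limsup_j\overline S(u_j,E_j)\le S(u,E).
\]
If $\mu=\infty$, then $u_j$ is constant on each cell.
\end{lemma}

\begin{proof}
Cover $\partial\Omega$ by finitely many small balls in which it is a Lipschitz graph, and whose boundaries meet it in null sets. At a point outside $\Omega$, define $U=(u,\chi_E)$ by reflection across the graph in the first ball containing that point, and by $0$ if there is no such ball. The extension satisfies the assumptions of Theorem~\ref{th:cfi} in $\Omega'$, and $\Ha(J_U\cap\partial\Omega)=0$. Its second component has zero approximate gradient, and so does the first if $\mu=\infty$.

Let $U_j=(\tilde u_j,s_j)$ be the approximations. Lower semicontinuity in $\Omega'\setminus\overline\Omega$ gives
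\[
\limsup_j\Ha(J_{U_j}\cap\overline\Omega)\le\Ha(J_U\cap\Omega).
\]
Since $\nabla s_j\to0$ in $L^1$, the coarea formula gives $t_j\in(1/3,2/3)$ such that $E_j:=\{s_j>t_j\}$ satisfies $\Ha(\Omega'\cap\partial^*E_j\setminus J_{U_j})\to0$. Let $u_j$ be the truncation of $\tilde u_j$ to $[0,1]$. The bound on $\overline S$ follows from the last expression in \eqref{eq:S} and $P(E)\le\liminf_jP(E_j)$. The other claims are immediate.
\end{proof}

\subsection{One-dimensional profiles}

\begin{lemma}\label{lem:profile}
For $\eta>0$ there is $M>0$ with the following property. For all $a,b\in\{0,1\}$ there are Lipschitz functions $V,\theta_1,\theta_2\colon[-1,1]\to[0,1]$ with $V(-1)=a$, $V(1)=b$, $\theta_i(-1)=0$, $\theta_i(1)=1$, and
\[
V\theta_1'=(1-V)\theta_2'=0\ \text{ a.e.},\qquad\frac1{c_W}\int_{-1}^1\Big(\frac{|V'|^2}M+MW(V)\Big)\di y\le(1+\eta)(2-|a-b|).
\]
\end{lemma}

\begin{proof}
There are $l>0$ and a Lipschitz function $q\colon[0,l]\to[0,1]$ going from $0$ to $1$ with $\int_0^l(|q'|^2+W(q))\le(1+\eta)c_W$, see \cite{Mo}. Let $M=l+2$. On $[-M,M]$, use $q$ and its reflection to pass from $a$ to $1-a$, and back again if $b=a$. Keep the function constant on intervals before, between and after these transitions. Rescaling gives $V$. Let $\theta_1$ increase on an interval where $V=0$, and $\theta_2$ on an interval where $V=1$.
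\end{proof}

\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence below the critical scale}\label{sec:gamma}

For $0<\delta<1/2$, let $\alpha_\delta:=\frac2{c_W}\int_\delta^{1-\delta}\sqrt W$, and let $\pi_\delta$ be the probability measure on $(\delta,1-\delta)$ with density proportional to $\sqrt W$. By Young's inequality and the coarea formula,
\begin{equation}\label{eq:coarea}
\alpha_\delta\int P(\{v>t\})\di\pi_\delta(t)\le G_\eps(v).
\end{equation}
The lower bound needs no assumption on the rate.

\begin{theorem}[Compactness and liminf inequality]\label{th:liminf}
Let $\eps_n\to0$ and $\mu_n\to\mu\in(0,\infty]$. If $\E_{\mu_n,\eps_n}(z_n)$ is bounded, then a subsequence of $(z_n)$ converges to a pair $(u,E)$. If $z_n\to(u,E)$, then $\F_\mu(u,E)\le\liminf_n\E_{\mu_n,\eps_n}(z_n)$.
\end{theorem}

\begin{proof}
We may assume that the energies converge to a finite limit. Fix $\delta$. By \eqref{eq:coarea} there are $t_n\in(\delta,1-\delta)$ such that $E_n:=\{v_n>t_n\}$ satisfies $\alpha_\delta P(E_n)\le G_{\eps_n}(v_n)$. Set
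\[
u_n:=c_n^{(1)}\chi_{E_n}+c_n^{(2)}\chi_{\Omega\setminus E_n},\qquad\omega_n:=1-|v_n-\chi_{E_n}|\in[\delta,1].
\]
Then $u_n\in\SBV$ and $J_{u_n}\subset\partial^*E_n$. Therefore
\begin{equation}\label{eq:lower}
\E_{\mu_n,\eps_n}(z_n)\ge\int_\Omega\omega_n\big(|u_n-u_0|^2+\mu_n|\nabla u_n|^2\big)\di x+\alpha_\delta\nu S(u_n,E_n).
\end{equation}
Since $\int W(v_n)\to0$, we have
\begin{equation}\label{eq:close}
|u[z_n]-u_n|\le1-\omega_n\to0\quad\text{in }L^2(\Omega).
\end{equation}
By Theorem~\ref{th:ambrosio}, a subsequence of $(u_n,E_n)$ converges to a pair $(u,E)$, and so $z_n\to(u,E)$ along it. Moreover $\sqrt{\omega_n}\nabla u_n\rightharpoonup\nabla u$ in $L^2$, and $\nabla u=0$ if $\mu=\infty$. Hence the limit of the energies is at least $\B_\mu(u)+\alpha_\delta\nu S(u,E)$. Let $\delta\to0$.
\end{proof}

\begin{theorem}[Limsup inequality]\label{th:limsup}
Let $\mu_\eps\to\mu\in(0,\infty]$ and $\eps\mu_\eps\to0$. If $\F_\mu(u,E)<\infty$, there are $z_\eps\to(u,E)$ with $\limsup_{\eps\to0}\E_{\mu_\eps,\eps}(z_\eps)\le\F_\mu(u,E)$.
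\end{theorem}

\begin{proof}
By Lemma~\ref{lem:density} and a diagonal argument, it suffices to obtain the bound $\B_\mu(u)+(1+\eta)\nu\overline S(u,E)$ for a polyhedral pair and $\eta>0$. Let $M$ be as in Lemma~\ref{lem:profile}. Constants $C$ do not depend on $\eps$.

\emph{Step 1: layers around the faces.} Let $H_1,\dots,H_m$ be the hyperplanes, which we may assume are not all parallel, and let $s_j$ be the signed distance to $H_j$. Set $Z:=\bigcup_{i\ne j}H_i\cap H_j$ and $\rho:=\dist(\cdot,Z)$. We have $|\Omega\cap\{\rho<r\}|\le Cr^2$, and a dyadic decomposition gives
\begin{equation}\label{eq:log}
\int_{\Omega\cap\{r'<\rho<r\}}\rho^{-2}\di x\le C\big(1+\log(r/r')\big).
\end{equation}
Choose $\kappa\in(0,1)$ so small that the sets $\{|s_j|\le\kappa\rho\}$ are pairwise disjoint in $\Omega'\setminus Z$. Let $\ell:=\min\{M\eps,\kappa\rho\}$.

A face is a component $F$ of some $H_j\setminus Z$. Its layer consists of the points of $\Omega$ which project orthogonally into $F$ and satisfy $|s_j|<\ell$. For small $\eps$ the layers are disjoint, and each lies in the union of its face and the two adjacent cells $T^\pm\subset\{\pm s_j>0\}$. In the layer, let $y:=s_j/\ell\in(-1,1)$, so that $|\nabla y|\le2/\ell$.

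Suppose that $(u,\chi_E)$ jumps across $F$. Let $u^\pm$ be the affine extensions of $u|_{T^\pm}$, truncated to $[0,1]$. Take the profiles of Lemma~\ref{lem:profile} with $a=\chi_E|_{T^-}$ and $b=\chi_E|_{T^+}$, and define in the layer
\[
\hat v:=V(y),\qquad\hat c^{(i)}:=u^-+\theta_i(y)(u^+-u^-).
\]
Outside these layers, let $\hat v:=\chi_E$ and $\hat c^{(1)}=\hat c^{(2)}:=u$. These functions are locally Lipschitz away from $Z$. Since $V\theta_1'=(1-V)\theta_2'=0$,
\begin{equation}\label{eq:hat}
|\nabla\hat v|\le C/\ell,\qquad\hat v|\nabla\hat c^{(1)}|^2+(1-\hat v)|\nabla\hat c^{(2)}|^2\le C.
\end{equation}

\emph{Step 2: the junctions.} Let $r:=M\eps/\kappa$, $\lambda:=\sqrt{\mu_\eps/\eps}\to\infty$ and $r_0:=re^{-\lambda}$. Define
\[
\zeta:=\min\{1,\lambda^{-1}\log_+(\rho/r_0)\},\qquad\xi:=\min\{1,(2\rho/r_0-1)_+\},
\]
and $z_\eps=(v,c^{(1)},c^{(2)}):=(\xi\hat v,\zeta\hat c^{(1)},\zeta\hat c^{(2)})$. This triple vanishes near $Z$ and belongs to $\A$. It equals $(\chi_E,u,u)$ outside a set of measure at most $C\eps$, so $z_\eps\to(u,E)$.

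\emph{Step 3: the energy.} Both intensities vanish where $\xi<1$. Hence \eqref{eq:hat} gives
\[
v|\nabla c^{(1)}|^2+(1-v)|\nabla c^{(2)}|^2\le C+2|\nabla\zeta|^2.
\]
By \eqref{eq:log}, $\int|\nabla\zeta|^2\le C/\lambda$. The two integrals in \eqref{eq:scheme} therefore add up to at most
\[
\B_{\mu_\eps}(u)+C\eps(1+\mu_\eps)+C\mu_\eps/\lambda.
\]
On $\{\rho\ge r\}$ we have $\ell=M\eps$, and this set contributes at most $(1+\eta)\overline S(u,E)+o(1)$ to $G_\eps(v)$. On $\{\rho<r\}$ we have $|\nabla v|\le C/\rho$, and $v=0$ for $\rho\le r_0/2$. By \eqref{eq:log}, this set contributes at most $C\eps\lambda+Cr^2/\eps$. Since $\mu_\eps/\lambda=\eps\lambda=\sqrt{\eps\mu_\eps}\to0$, the bound follows.
\end{proof}

Theorem~\ref{th:gamma} follows from Theorems~\ref{th:liminf} and~\ref{th:limsup}.

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Consider a sequence of bounded energy, and omit its index. Choose a superlevel set $E_i$ of each $v_i$ as in the proof of Theorem~\ref{th:liminf}. Define
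\[
a:=(\chi_{E_1},\dots,\chi_{E_k}),\qquad u(x):=c^{a(x)}(x),\qquad E:=E_1\triangle\cdots\triangle E_k.
\]
Then $\sum_iP(E_i)$ is the integral over $J_a$ of the number of coordinates in which $a^+$ and $a^-$ differ. This number is odd on $\partial^*E$. On $J_a\setminus\partial^*E$ it is even, and hence at least $2$. As $J_u\subset J_a$, we get $S(u,E)\le\sum_iP(E_i)$.

Thus \eqref{eq:lower} holds for $\E^k$ with $\omega=\prod_i(1-|v_i-\chi_{E_i}|)\ge\delta^k$, and the same argument gives the lower bound. The choice $v_2=\dots=v_k=0$ shows that $\inf\E^k_{\mu_\eps,\eps}\le\inf\E_{\mu_\eps,\eps}$, so the second claim follows from Theorem~\ref{th:gamma}.
\end{proof}

\section{The sharp ratio for piecewise smooth approximations}\label{sec:finite}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
By Theorem~\ref{th:gamma} and \eqref{eq:trivial}, $\mathcal R=\min\F_\mu/\min\E^{MS}_\mu\in[1,2]$. Let $\sigma:=\sqrt\mu/2$. On a cube, the function $w$ of Lemma~\ref{lem:calibration} satisfies
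\[
\F_\mu(w,\emptyset)=\B_\mu(w)\le\max\{1,\sigma/\nu\}\min\E^{MS}_\mu.
\]
It remains to approach the value $\min\{2,\sigma/\nu\}$, and by Remark~\ref{rem:cyl} we may take $d=2$.

We use a long edge which fades out. On $\Omega=(-n^3,n^3)^2$, $n\ge5$, let
\[
u_0(x,y):=\frac12+\frac{\operatorname{sgn}y}2\Big(1-\frac{|y|}n\Big)_+\Big(1-\frac{\dist(x,[-n^2,n^2])}n\Big)_+.
\]
Then $\min\E^{MS}_\mu\le\E^{MS}_\mu(u_0)=2\nu n^2+O(n)$. Let $I:=(-\sqrt n,\sqrt n)$. For $|x|<n^2$, the number
\[
\sigma_n:=\min_{f\in W^{1,2}(I)}\int_I\big(|f-u_0(x,\cdot)|^2+\mu|f'|^2\big)\di y
\]
does not depend on $x$. If $u_0(x,\cdot)$ is replaced by $\chi_{\{y>0\}}$, the minimum is $\sigma\tanh\sqrt{n/\mu}$. The $L^2(I)$ distance between these two data tends to $0$, so $\sigma_n\to\sigma$.

We claim that $\F_\mu(u,E)\ge2n^2\min\{2\nu,\sigma_n\}$ for every pair. We may assume that $S(u,E)\le4n^2$. Let $q(x)$ be the number of points of $\partial^*E$ on the vertical line through $x$, plus twice the number of points of $J_u\setminus\partial^*E$ on it. Then $\int q\le4n^2<2n^3$. Hence $\chi_E(x',\cdot)$ is constant for all $x'$ in a set of positive measure. Horizontal slicing gives, for almost all $x,x'$,
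\[
\int_{-n^3}^{n^3}|\chi_E(x,y)-\chi_E(x',y)|\di y\le P(E)\le4n^2<n^3-\sqrt n.
\]
Therefore the $x$ for which $\chi_E(x,\cdot)$ has exactly one jump, located in $I$, form a null set. For almost every $|x|<n^2$, it follows that either $q(x)\ge2$ or $u(x,\cdot)\in W^{1,2}(I)$. The vertical line then carries energy at least $2\nu$ or $\sigma_n$, respectively. Integration in $x$ proves the claim.

Letting $n\to\infty$ gives the formula in (i). For $\nu\le\sqrt\mu/4$ its value is $2$, so $\gamma=2$.
\end{proof}

\section{The sharp ratio for piecewise constant segmentations}\label{sec:slow}

In this section we prove Theorem~\ref{th:main}(ii). By Theorem~\ref{th:gamma}, $\mathcal R=\min\F_\infty/\min\E^{MS}_\infty$.

\subsection{Upper bounds}
Apply Lemma~\ref{lem:density} to a minimizer of $\E^{MS}_\infty$ and the empty set. It then suffices to find, for each polyhedral piecewise constant $u$, a set $E$ with $S(u,E)\le\frac32\Ha(J_u\cap\Omega)$, and with $\frac43$ in place of $\frac32$ if $d=2$.

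We take for $E$ a random union of components of $\Omega'\setminus\overline{J_u}$. Each face of $J_u$ separates two different components. It is counted once in $S(u,E)$ if exactly one of them lies in $E$, and twice otherwise. If the components are chosen independently with probability $1/2$, the expected multiplicity is $3/2$.

If $d=2$, the adjacency graph of the components is planar, so it has a proper colouring with four colours \cite{AH}. Choose two of the four colours uniformly at random, and let $E$ be the union of the components with these colours. Two given colours are separated with probability $2/3$, so the expected multiplicity is $4/3$.

\subsection{Lower bounds}
Let $u_0\in\SBV(\Omega)$ be an image with finitely many values and jump set $K$. Define
\[
\phi(K;\Omega):=\inf_E\Ha(K\triangle\partial^*E),
\]
where $E$ ranges over the sets of finite perimeter in $\Omega$. By comparison with the empty set, only sets with $P(E)\le2\Ha(K)$ matter.

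\begin{lemma}\label{lem:transfer}
For such an image, $\liminf_{\nu\to0}\mathcal R(\Omega,u_0,\nu)\ge1+\phi(K;\Omega)/\Ha(K)$.
\end{lemma}

\begin{proof}
Minimizers $(u_\nu,E_\nu)$ of $\F_\infty$ have energy at most $2\nu\Ha(K)$. Hence $u_\nu\to u_0$ and $S(u_\nu,E_\nu)$ is bounded. By Theorem~\ref{th:ambrosio} and \eqref{eq:S}, $\liminf_{\nu\to0}S(u_\nu,E_\nu)\ge\Ha(K)+\phi(K;\Omega)$. Finally, $\min\E^{MS}_\infty\le\nu\Ha(K)$.
\end{proof}

The lower bounds in (ii) now follow from the next three lemmas. The first rests on a parity argument. Let $K$ consist of three radii inside a disc $B$ of radius $r$. Almost every concentric circle meets $K$ three times and $\partial^*E$ an even number of times, so it meets $K\triangle\partial^*E$. Hence
\begin{equation}\label{eq:parity}
\Ha\big((K\triangle\partial^*E)\cap B\big)\ge r=\tfrac13\Ha(K\cap B).
\end{equation}
This is a continuum form of the frustration of the triangular antiferromagnet \cite{Wa}. Disjoint discs are used in the same way to bound Euclidean matchings from below \cite{JP}.

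\begin{lemma}
In every bounded Lipschitz domain $\Omega\subset\R^2$, we have $\sup_{u_0}\phi(K;\Omega)/\Ha(K)\ge1/3$.
\end{lemma}

\begin{proof}
Let $u_0$ be a proper colouring, with three grey values, of the regular hexagonal tiling with side $b$. The open discs of radius $b/2$ about the vertices are disjoint. Those contained in $\Omega$ cover $K$ up to length $O(1)$, whereas $\Ha(K)\to\infty$ as $b\to0$. Sum \eqref{eq:parity} over these discs.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $d\ge3$ and let $N\ge4$ be even. There are bounded Lipschitz domains $D_h$, with boundaries smooth outside closed $\Ha$-null sets, and images on $D_h$ with $N$ values, such that
\[
\liminf_{h\to0}\frac{\phi(K;D_h)}{\Ha(K)}\ge\frac{N-2}{2(N-1)}.
\]
\end{lemma}

\begin{proof}
Choose $x_1,\dots,x_N\in\R^d$ with no four coplanar, so that the segments joining them meet only at common endpoints. After a dilation, the unit balls $B_i$ about $x_i$ have disjoint closures, and $\overline{B_i}$ meets only the segments ending at $x_i$. Let $D_h$ be the union of the balls and the open cylinders of radius $h$ about the segments. For small $h$ it has the stated regularity, and the cylinders are disjoint outside the balls. Cut every cylinder along its middle cross-section, and give the $N$ resulting parts different grey values. Then $\Ha(K)=\binom N2a$, where $a=c_dh^{d-1}$ is the area of a cross-section.

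Let $P(E)\le2\Ha(K)$. Let $A_i$ be the smaller of $B_i\cap E$ and $B_i\setminus E$, and call the value of $\chi_E$ on $B_i\setminus A_i$ the colour of $B_i$. The relative isoperimetric inequality gives $|A_i|\le Ch^d$. Let $\tau_i$ be the inner trace of $\chi_{A_i}$ on $\partial B_i$. The divergence theorem for the field $x-x_i$ yields
\[
\int_{\partial B_i}\tau_i\di\Ha\le P(E;B_i)+d|A_i|.
\]
At least $2\binom{N/2}2=N(N-2)/4$ cylinders join balls of equal colour. In such a cylinder, consider the closed segments parallel to the axis that run from one sphere to the other. On almost every segment with zero traces at both ends, $\chi_E$ has an even number of jumps. The segment meets $K$ once, so it meets $K\triangle\partial^*E$. Since projections do not increase $\Ha$,
\[
\Ha(K\triangle\partial^*E)\ge\sum_iP(E;B_i)+\frac{N(N-2)}4a-\sum_i\int_{\partial B_i}\tau_i\di\Ha\ge\frac{N(N-2)}4a-Ch^d.
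\]
Divide by $\Ha(K)$ and let $h\to0$.
\end{proof}

Letting $N\to\infty$ gives $\gamma=3/2$. To place this example in a given domain, we surround it by a thin wall whose own ratio is $1/3$.

\begin{lemma}
In every bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge3$, there is an image with finitely many values such that $\phi(K;\Omega)>\Ha(K)/3$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:graph} with $N=6$ gives, after scaling, a domain $D\Subset\Omega$ and an image on $D$ whose jump set $K_0$ satisfies $\beta:=\phi(K_0;D)-\Ha(K_0)/3>0$.

Let $\eta\in(0,1)$. By Vitali's theorem, $\partial D$ is covered up to measure $\eta$ by finitely many disjoint sets $\Phi_l([0,r_l]^{d-1}\times[-r_l,r_l])\subset\Omega$. Here $\Phi_l$ is a $(1+\eta)$-bi-Lipschitz diffeomorphism under which $D$ and $\partial D$ correspond to $\{x_d<0\}$ and $\{x_d=0\}$. For $n\ge2$, let $b=r_l/n$ and consider in the $l$-th box the bars
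\[
\{(i-1)b<x_1<ib,\ 0<x_d<b\},\qquad1\le i\le n.
\]
Give a new grey value to the image of each bar under $\Phi_l$, and another to the rest of $\Omega\setminus D$. In each box, the tops of the bars have area $r_l^{d-1}$ and their sides have area $r_l^{d-1}+O(1/n)$. The jump set $K_n$ of the new image therefore satisfies
\[
\limsup_n\Ha(K_n)\le\Ha(K_0)+3\Ha(\partial D)+C\eta,
\]
where $C$ does not depend on $\eta$.

Let $E_n$ attain $\phi(K_n;\Omega)$ up to $1/n$. Every section of the $l$-th box parallel to the $(x_1,x_d)$-plane contains the triple points $(ib,0)$ and $(ib,b)$, $1\le i<n$. The discs of radius $b/2$ about them are disjoint. By \eqref{eq:parity} and integration over the sections, the part of $K_n\triangle\partial^*E_n$ within distance $O(1/n)$ of $\partial D$ has measure at least
\[
(1+\eta)^{1-d}\Big(1-\frac1n\Big)\sum_lr_l^{d-1}\ge\Ha(\partial D)-C\eta-o(1).
\]
Along a subsequence, $E_n$ converges to a set $E$. For open $D'\Subset D$, Theorem~\ref{th:ambrosio} and \eqref{eq:S} give
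\[
\liminf_n\Ha\big((K_n\triangle\partial^*E_n)\cap D'\big)\ge\Ha\big((K_0\triangle\partial^*E)\cap D'\big).
\]
For large $n$ the two contributions come from disjoint sets. Adding them and letting $D'\uparrow D$, we obtain along the subsequence
\[
\liminf_n\big(\phi(K_n;\Omega)-\tfrac13\Ha(K_n)\big)\ge\beta-C\eta.
\]
This is positive for small $\eta$.
\end{proof}

\section{The sharp ratio at and above the critical scale}\label{sec:fast}

The factor $2$ can be achieved at every rate, because it needs only one intensity.

\begin{lemma}\label{lem:two}
If $\mu_\eps\to\infty$, then $\mathcal R\le2$ for all $\Omega$, $u_0$ and $\nu$.
\end{lemma}

\begin{proof}
Let $u$ be polyhedral and piecewise constant, and let $K:=\overline{J_u}$. Take the profiles of Lemma~\ref{lem:profile} with $(a,b)=(0,1)$, and set
\[
y:=\min\Big\{1,\frac{\dist(\cdot,K)}{M\eps}-1\Big\},\qquad z_\eps:=\big(V(y),\theta_1(y)u,0\big)\in\A.
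\]
Both weighted Dirichlet integrals vanish. With $\rho$ and $r$ as in the proof of Theorem~\ref{th:limsup}, the set $\{y<1,\ \rho\ge r\}$ consists of flat layers, each containing two transitions. The set $\{\rho<r\}$ contributes $O(\eps)$ to the energy. Hence the upper limit of the energies is at most $\B_\infty(u)+2(1+\eta)\nu\Ha(K\cap\overline\Omega)$. We conclude by Lemma~\ref{lem:density}.
\end{proof}

The key point for the lower bound is that both intensities are almost constant along a typical level line of $v$. We can therefore add level lines of the intensities without creating junctions.

\begin{lemma}\label{lem:key}
Let $\Omega$ be a square and let $\eta>0$. There is $C_*=C_*(\eta,W)$ with the following property. Suppose that $\eps_j\to0$, $\eps_j\mu_j\ge\tau>0$ and $\E_{\mu_j,\eps_j}(z_j)<e$. If $1/h\in\mathbb N$ and $h\ge C_*e/\sqrt{\nu\tau}$, then there are junction-free pairs $(w_j,\Sigma_j)$ with
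\[
\|w_j-u[z_j]\|_{L^2}\le h|\Omega|^{1/2}+o(1),\qquad\Ha(\Sigma_j)\le(1+\eta)G_{\eps_j}(v_j)+o(1).
\]
\end{lemma}

\begin{proof}
For fixed $j$, all terms of the energy are continuous on $\A$ in the $W^{1,2}$ norm. We may therefore assume that $z_j$ is continuous and piecewise affine on a triangulation of $\overline\Omega$. We omit the index $j$.

Choose $\delta$ with $(1+\delta)/\alpha_\delta\le1+\eta$, and let $g:=|\nabla c^{(1)}|+|\nabla c^{(2)}|$. On $\{\delta<v<1-\delta\}$ both weights are at least $\delta$. By the coarea formula and the Cauchy--Schwarz inequality,
\[
\int\Big(\int_{\{v=t\}}g\di\Ha\Big)\di\pi_\delta(t)\le C\int_{\{\delta<v<1-\delta\}}g|\nabla v|\di x\le C\sqrt{\frac e\mu}\sqrt{\frac e{\nu\eps}}\le\frac{Ce}{\sqrt{\nu\tau}},
\]
where $C$ depends only on $\delta$ and $W$. By \eqref{eq:coarea} and Markov's inequality, the levels $t$ with $\Ha(\{v=t\})\le(1+\eta)G_\eps(v)$ have $\pi_\delta$-measure at least $\delta/(1+\delta)$. If $C_*$ is large enough, we can thus choose such a level, not attained at a vertex, for which $\Sigma^0:=\{v=t\}$ also satisfies $\int_{\Sigma^0}g\di\Ha\le h/2$. In particular,
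\[
\big|c^{(1)}(\Sigma^0)\cup c^{(2)}(\Sigma^0)\big|\le h/2.
\]

Let $u:=c^{(1)}$ on $\{v>t\}$ and $u:=c^{(2)}$ on $\{v<t\}$. For $1\le i\le1/h$, choose $s_i\in((i-1)h,ih)$ which is attained by neither intensity on $\Sigma^0$ or at a vertex. The admissible values fill at least half of each interval. By the coarea formula, we can arrange that
\[
\sum_i\Ha(\{u=s_i\})\le\frac2h\int_\Omega|\nabla u|\di x\le\frac2h\sqrt{\frac{|\Omega|e}{\delta\mu}}.
\]
The right-hand side tends to $0$, since $\mu_j\ge\tau/\eps_j$.

Let $\Sigma:=\Sigma^0\cup\bigcup_i\{u=s_i\}$. A level set of a continuous piecewise affine function that contains no vertex is a disjoint union of closed polygons and polygonal arcs ending on $\partial\Omega$. The curves in $\{c^{(1)}=s_i\}$ and $\{c^{(2)}=s_i\}$ miss $\Sigma^0$, so each lies entirely in $\{v>t\}$ or entirely in $\{v<t\}$. Hence $\Sigma$ is also a disjoint union of such curves.

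On each component of $\Omega\setminus\Sigma$, the function $u$ is continuous and omits all the $s_i$. Its values thus lie in an interval of length at most $2h$ contained in $[0,1]$. Let $w$ be the midpoint of this interval. Then $|w-u|\le h$, and \eqref{eq:close} completes the proof.
\end{proof}

Every curve of a junction-free pair divides the square into two parts. Hence the components of $\Omega\setminus\Sigma$, which we call \emph{regions}, are the vertices of a tree whose edges are the curves. Note also that, by convexity,
\begin{equation}\label{eq:convex}
\int_\Omega|u[z]-u_0|^2\di x+\nu G_\eps(v)\le\E_{\mu_\eps,\eps}(z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
The infima are at most $\E_{\mu_\eps,\eps}(1,0,0)\le|\Omega|$. Since $\eps\mu_\eps\to\infty$, Lemma~\ref{lem:key} applies to almost minimizers with arbitrarily small $\eta$ and $h$. Together with \eqref{eq:convex}, this gives the lower bound.

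Conversely, let $(w,\Sigma)$ be junction-free. Colour the tree of regions properly with $0$ and $1$, and let $E$ be the union of the regions of colour $1$. For small $\eps$, the $M\eps$-neighbourhoods of the curves are disjoint. In each of them, let $M\eps y$ be the signed distance to the curve, positive in $E$, and let $w^+$ and $w^-$ be the values of $w$ on the sides $y>0$ and $y<0$. With the profiles for $(a,b)=(0,1)$, set $v=V(y)$ and $c^{(i)}=w^-+\theta_i(y)(w^+-w^-)$. Elsewhere, set $z_\eps=(\chi_E,w,w)$.

The weighted Dirichlet integrals vanish. The neighbourhoods are straight strips except on a set of area $O(\eps^2)$. The energy is therefore at most $\int|w-u_0|^2+(1+\eta)\nu\Ha(\Sigma)+o(1)$.
\end{proof}

Next we show that, without junctions, almost every cell of a mosaic has to pay for its whole perimeter.

\begin{lemma}\label{lem:mosaic}
Let $n\ge6$ and $\Omega=(0,n)^2$. Let $u_0$ be constant on each unit square of the integer grid, with $n^2$ different values. There is $\beta>0$ such that every junction-free pair with $\|w-u_0\|_{L^2}\le\beta$ satisfies $\Ha(\Sigma)\ge4(n-5)^2$.
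\end{lemma}

\begin{proof}
Call a curve of $\Sigma$ short if its length is less than $4$, and let $Q:=[2,n-2]^2$. Short arcs end on $\partial\Omega$ and therefore miss $Q$. The outermost short closed curves bound finitely many disjoint compact sets of diameter less than $2$, and these cannot cover the connected set $Q$. Choose a point of $Q\setminus\Sigma$ outside these sets, and root the tree at its region.

For every other region $R$, let $\Gamma_R$ be the curve between $R$ and its parent. Different regions give different curves, and $\Gamma_R$ separates $R$ from the root. By the choice of the root, if $R$ meets $Q$ and $\Gamma_R$ is short, then $\Gamma_R$ is closed and encloses $R$.

Assign each region $R$ to one unit square whose grey value is closest to $w|_R$. Let $T\subset Q$ be a unit square to which the root is not assigned, and let $\mathcal T$ be the family of regions which are assigned to $T$ and meet $T$. By Chebyshev's inequality, these regions cover $T$ up to measure $C\beta^2$, where $C$ depends only on $u_0$. We claim that
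\[
\sum_{R\in\mathcal T}\Ha(\Gamma_R)\ge4-o(1)\quad\text{as }\beta\to0,
\]
uniformly in the pair. This is clear if one of the curves is not short. Otherwise, the union $A$ of their interiors satisfies $|T\setminus A|\le C\beta^2$. Since intersection with a convex set does not increase the perimeter,
\[
\sum_{R\in\mathcal T}\Ha(\Gamma_R)\ge P(A;\R^2)\ge P(A\cap T;\R^2).
\]
The claim follows from the lower semicontinuity of the perimeter.

The families $\mathcal T$ are disjoint, and there are at least $(n-4)^2-1>(n-5)^2$ squares $T$. Summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Here $\mu=\infty$, so $\gamma\le2$ by Lemma~\ref{lem:two}. For the lower bound we may take $d=2$, by Remark~\ref{rem:cyl}. Choose $\tau>0$ and $\eps_j\to0$ with $\eps_j\mu_{\eps_j}\ge\tau$. Let $n$, $u_0$ and $\beta$ be as in Lemma~\ref{lem:mosaic}, and let $\eta>0$. We have
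\[
\min\E^{MS}_\infty\le\E^{MS}_\infty(u_0)=2\nu n(n-1).
\]
By Lemma~\ref{lem:two}, almost minimizers $z_j$ have energy less than $e:=4\nu n^2$ for large $j$. Fix $h$ with $1/h\in\mathbb N$ and $hn<\beta/2$. Then choose $\nu$ so small that
\[
\sqrt e<\beta/2\qquad\text{and}\qquad\frac{C_*e}{\sqrt{\nu\tau}}=4C_*n^2\sqrt{\nu/\tau}\le h.
\]
By \eqref{eq:convex}, the pairs given by Lemma~\ref{lem:key} satisfy $\|w_j-u_0\|_{L^2}\le\beta$ for large $j$. Lemma~\ref{lem:mosaic} then yields $(1+\eta)\liminf_jG_{\eps_j}(v_j)\ge4(n-5)^2$. Hence
\[
\mathcal R(\Omega,u_0,\nu)\ge\frac{2(n-5)^2}{(1+\eta)\,n(n-1)}.
\]
Let $n\to\infty$ and $\eta\to0$.
\end{proof}

\appendix
\section{The cost of removing all edges}

The following estimate is used in Section~\ref{sec:finite}. It combines the calibration of the Neumann problem in \cite[Section 5]{ABD}, written here as a choice of test function, with an explicit gradient bound.

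\begin{lemma}\label{lem:calibration}
Let $\Omega$ be a cube and let $0<\mu<\infty$. Let $w$ solve $w-\mu\Delta w=u_0$ with homogeneous Neumann boundary conditions. Then $0\le w\le1$, and for all $u\in\SBV(\Omega;[0,1])$
\[
\B_\mu(w)\le\B_\mu(u)+\tfrac12\sqrt\mu\,\Ha(J_u).
\]
\end{lemma}

\begin{proof}
Extend $u_0$ to $\R^d$ by repeated even reflection. Then $w=\Psi*u_0$, where $\Psi\in W^{1,1}(\R^d)$ is the fundamental solution of $1-\mu\Delta$. It is a radially decreasing probability density with one-dimensional marginal $e^{-|t|/\sqrt\mu}/(2\sqrt\mu)$. Its derivative in any unit direction therefore has $L^1$ norm $1/\sqrt\mu$. Hence $w\in C^1$, $0\le w\le1$ and
\[
|\nabla w|=\big|\nabla\Psi*(u_0-\tfrac12)\big|\le\frac1{2\sqrt\mu}.
\]

Let $f$ be the truncation of $u-w$ to the interval $[-w/2,(1-w)/2]$. Then $f\in\SBV$, $J_f\subset J_u$ and $|f^+-f^-|\le1/2$. Almost everywhere, $\nabla f$ equals $\nabla u-\nabla w$ or $-\nabla w/2$. In both cases,
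\[
|\nabla u|^2-|\nabla w|^2\ge2\nabla w\cdot\nabla f.
\]
We also have
\[
|u-u_0|^2-|w-u_0|^2\ge2(w-u_0)f.
\]
This follows from convexity, unless $f=(1-w)/2$ and $w<u_0$, or $f=-w/2$ and $w>u_0$. In these two cases the right-hand side is at most $-|w-u_0|^2$, because $0\le u_0\le1$.

Testing the equation with $f$ gives $\int_\Omega(w-u_0)f\di x+\mu\int_\Omega\nabla w\cdot\mathrm dDf=0$. Therefore
\[
\B_\mu(u)-\B_\mu(w)\ge-2\mu\int_{J_f}|f^+-f^-|\,|\nabla w|\di\Ha\ge-\tfrac12\sqrt\mu\,\Ha(J_u).\qedhere
\]
\end{proof}

\end{document}
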